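# A Sharp Factor of Three for Code Bloat in Noise-Free Learning of Real-Number Programs with Computed Jumps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gelly, Teytaud, Bredeche and Schoenauer showed that idealized Genetic Programming can be universally consistent while its output is eventually no larger than the smallest optimal program. This paper determines the worst-case cost of such a guarantee on noise-free classification problems. Programs use arithmetic, exponentials, real constants, and conditional and computed jumps. Size is the number of lines, subject to a quadratic time budget.

For every algorithm and every large $k$, we construct one fixed distribution in dimension 25, with a target of size at most $k$. If the algorithm's programs eventually have size at most $3k-O(1)$, their error on $s$ examples is $\Omega(\ln s/s)$ for infinitely many $s$. For size $(3-\eta)k$ the bound becomes $\Omega(\eta^2k\ln s/s)$. For fixed $\eta$, this is the order already achievable with no bloat at all. Size $3k+O(1)$ is enough for Universal Consistency together with expected error $O_k(1/s)$, by a known theorem on majority votes.

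## 1. INTRODUCTION

Code bloat is the growth of programs beyond the size that the problem requires. Gelly et al. [9] studied it for Genetic Programming (GP) through Statistical Learning Theory. Their Theorem 6 combines a size limit with parsimony pressure, and obtains Universal Consistency with almost surely no bloat. They observe that the stronger pressure worsens their convergence bound, which is never better than $s^{-1/2}$.

This leaves open whether a loss of accuracy is inherent in avoiding bloat. We show that it is, for every algorithm and even without noise. We also find how much bloat removes the loss.

The paper is organized as follows. Section 2 reviews earlier work. Section 3 fixes the model, states the results informally and discusses them. Section 4 lists the known theorems that we use. Section 5 contains the proofs, and Section 6 concludes.

## 2. CODE BLOAT AND LEARNING RATES

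Three lines of work bear on the question.

- *Statistical analyses of GP* give guarantees for size-controlled fitness functions and show that particular selection rules bloat [9, 2]. Recent generalization bounds account separately for tree structure and constants [13].
- *Lower bounds for proper learning* concern learners that must answer within the target's class. Bousquet et al. [6], following Daniely and Shalev-Shwartz [7], show that for some classes all such learners lose a logarithmic factor, on a distribution that changes with $s$. Hanneke and Xu [12] obtain the rate $\ln s/s$ on a fixed distribution, for the worst empirical risk minimizer.
- *Majority votes* remove the logarithm, as Hanneke [11] proved. Three voters suffice in expectation [1] and with high probability [14].

These lower bounds do not cover an algorithm that may return an arbitrary program somewhat longer than the target. Such a program need not be a vote, and may store what it has learned in any way. To our knowledge, no matching lower bound on its length or its number of real parameters has been published.

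Our final step borrows the missing-block argument of [7, 6], and the idea of stacking rarer and rarer problems into one distribution, as in [4]. Our masking of the examples resembles Regev's encryption scheme [15], but involves no computational assumption. The new part is Lemmas 2–4 and Proposition 5.

## 3. CONTEXT AND MAIN RESULTS

### 3.1 Programs

A program acts on real variables and a read-only input $x\in\mathbb R^d$. Each line is one of the following:

- an assignment using one of $+,-,\times,/,\exp$;
- a jump conditioned on a comparison;
- a *computed jump*, by a number of lines read from a variable;
- an instruction to output $+1$ or $-1$.

At most one operand of each line is a real constant. The operations are those of [9], whose interpreter (Lemma 1′) also reads jump destinations from variables. The *skeleton* of a program is its text with the values of the constants erased.

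The *size* $|P|$ is the least $k$ such that $P$ has at most $k$ lines and, on every input, reaches an output within $5k^2$ steps without an illegal operation. Any larger constant or exponent would serve equally well. Let $F_k$ be the set of programs of size at most $k$. Up to renaming variables, it has finitely many skeletons, each with at most $k$ constants.

### 3.2 Universal Consistency and bloat

An *algorithm* is a measurable, possibly randomized, rule that maps $s$ independent examples $(X,Y)$ to a program $\hat P_s$. Write $L(P)=\Pr(P(X)\ne Y)$. Let $\hat L$ be the empirical error and $L^*$ the Bayes error.

The algorithm is *universally consistent* if $L(\hat P_s)\to L^*$ almost surely for every distribution. A program is *optimal* if its error is $L^*$. The algorithm has *no bloat* if, whenever $F_k$ contains an optimal program, almost surely $|\hat P_s|\le k$ for all large $s$.

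### 3.3 Overview of results

Suppose that $L^*=0$ and that $F_k$ contains an optimal program. Let $V_k$ be the VC-dimension of $F_k$. For $d=25$ and large $k$, Theorems 7 and 8 give the following worst-case rates.

| Eventual size | Error |
|---|---|
| at most $\beta k$, for fixed $1\le\beta<3$ | $\Theta(k\ln s/s)$ |
| at most $3k-C$ | $\Omega(\ln s/s)$ |
| at most $3k+C$ | $O(V_k/s)$ in expectation |

Here $C$ is an absolute constant. The lower bounds hold almost surely, along a sequence of sample sizes, on one fixed distribution whose inputs have a density. It matters that the distribution is fixed, because a no-bloat guarantee only takes effect after a time that depends on the distribution.

### 3.4 Discussion

The resource that must triple is the number of real constants (Theorem 6). This remains true if length and running time may grow with $s$ at any prescribed speed. The permitted programs can then have VC-dimension far above $s$, and can unpack many digits from one constant.

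The idea is as follows. Each example hides a quartic polynomial behind a mask. With $m$ constants, a program can unmask its value at one point. The sign of that value usually gives the label, but every point is occasionally misleading. Three values allow a vote, whereas two leave an ambiguity. We show that no other use of fewer than $3m-O(1)$ constants resolves it.

Computed jumps are needed only to store the target's constants at one line each. Without them, we prove that the critical factor for size lies between $3/2$ and $3$. As in [9], the upper bounds assume exact optimization.

## 4. ELEMENTS OF LEARNING THEORY

For a class $F$, let $\mathcal N(s)$ be the largest number of labellings that it induces on $s$ points. If $F$ has VC-dimension $V$, then $\mathcal N(s)\le(s+1)^V$.

**Theorem A ([8, Th. 12.8], [5]).** For $0<\epsilon\le1$,
$$\Pr\Big(\sup_F|L-\hat L|>\epsilon\Big)\le4e^8\mathcal N(s^2)e^{-2s\epsilon^2}.$$
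If $s\epsilon\ge8$, the probability that some member of $F$ has $\hat L=0$ and $L>\epsilon$ is at most $2\mathcal N(2s)2^{-s\epsilon/2}$.

**Theorem B ([3, Ch. 8]; Theorem C of [9], applied to each skeleton).** The class $F_k$ has $\mathcal N(s)=O_k(s^k)$. In particular $V_k<\infty$.

**Theorem C ([1]).** Suppose that the labels are given by a member of a class of VC-dimension $V\ge1$. Fix a rule that returns a member of the class fitting the data, and apply it to three independent samples of size $s$. The majority vote of the three answers has expected error $O(V/s)$. For $\delta\le1/2$, its error is $O(V\ln(1/\delta)/s)$ with probability at least $1-\delta$.

A set or map is *definable* if it has a first-order description over $(\mathbb R,<,+,\times,\exp)$ with real parameters. For a fixed skeleton, membership in $F_k$ is a definable condition on the constants. The output is then a definable function of the constants and the input.

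**Theorem D (o-minimality [17]; [16, Chs. 3, 5–7]).**

1. Given finitely many definable sets and maps, $\mathbb R^D$ has a finite cylindrical cell decomposition, compatible with the sets, on whose cells the maps are $C^1$ where defined.
2. Every definable family of nonempty sets has a definable choice function.
3. Every definable family of sets has finite VC-dimension.

## 5. RESULTS

Lemma 1 bounds the size of the targets. Lemma 2 constructs the hidden quartics. Lemma 3 shows that one classifier cannot work for all masks near a large flat ball. Lemma 4 will show that, with too few constants, one program has to. Proposition 5 combines these facts, and Theorems 6 and 7 turn it into the lower bounds. Theorem 8 gives the upper bounds.

Write $\mathbb R_j[t]$ for the polynomials of degree at most $j$. We read an input of $\mathbb R^{25}$ as
$$x=(z,w,u)\in\mathbb R^5\times\mathbb R_2[t]^5\times\mathbb R_4[t].$$
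Fix integers $m,r\ge1$. Let $\mathcal A\cong\mathbb R^{m+1}$ be the set of pairs $a=(\tau,K)$, where $\tau\in\mathbb R$ and $K$ is a polynomial of degree less than $m$. Put
$$h_a(x)=u(\tau)-\sum_{l=1}^5w_l(\tau)K(z_l).$$
The *region* of $x$ is $\lceil z_1\rceil$, clipped to $\{1,\dots,r\}$. For $\mathbf a=(a_1,\dots,a_r)\in\mathcal A^r$, the target $f_{\mathbf a}$ outputs $+1$ on an input of region $n$ exactly when $h_{a_n}(x)>0$.

**Lemma 1.** There is an absolute constant $C_0$ such that $f_{\mathbf a}$ is computed by a program of size at most $r(m+1)+C_0$.

**Proof.** List the coordinates of $\mathbf a$ as $b_1,\dots,b_M$, where $M=r(m+1)$, and put $b_{M+1}=0$. Form a table whose $j$-th line adds $b_j-b_{j+1}$ to an accumulator, and follow the table by a return jump. Clearing the accumulator and jumping to line $j$ retrieves $b_j$ in at most $M+O(1)$ steps.

A fixed number of further lines finds the region by counting and evaluates $h_{a_n}$ with Horner loops. This takes $5m+1$ retrievals, hence at most $5M^2+O(M)$ steps. ∎

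For finite measures $\alpha,\alpha'$ on $\mathbb R_4[t]$ and a subspace $S$, let $\mathrm{ov}_S(\alpha,\alpha')$ be the mass of the minimum of their images in $\mathbb R_4[t]/S$. This *overlap* is nondecreasing in $\alpha$, $\alpha'$ and $S$. Let $\check\alpha$ be the image of $\alpha$ under $\xi\mapsto-\xi$.

**Lemma 2.** There is an absolute constant $c_0>0$ with the following property. For every $N\ge2$, there are reals $\tau_1,\dots,\tau_N$ and probability laws $\nu_1,\dots,\nu_N$ on $\mathbb R_4[t]$, with densities and compact supports, such that:

1. if $i'\ne i$, then $\xi(\tau_{i'})>0$ for every $\xi$ in the support of $\nu_i$;
2. the sum $\nu=\sum_i\nu_i$ satisfies $\mathrm{ov}_S(\nu,\check\nu)\ge c_0$ whenever $S\supseteq q\,\mathbb R_2[t]$ for some nonzero $q\in\mathbb R_2[t]$.

**Proof.** *Construction.* Let $R\ge4$ be an absolute power of two, chosen at the end. Put $Q=8R$, $\tau_i=Q^{2i-1}$ and $\Lambda=Q^{2N}$. A *scale* is a power of two in $[1,\Lambda]$. A point $t\in[1,\Lambda]$ is *far* from a scale $\lambda$ if $t\ge8\lambda$ or $t\le\lambda/8$.

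For scales $\lambda\le\lambda'$, define:

- the polynomial $W_{\lambda,\lambda'}(t)=(t+\lambda)^2(1+t/\lambda')^2$;
- the box $B_{\lambda,\lambda'}\subset\mathbb R_4[t]$ of polynomials whose coefficients are bounded in absolute value by those of $W_{\lambda,\lambda'}$;
- the compact set $Z_{\lambda,\lambda'}$ of all $\xi\in5B_{\lambda,\lambda'}$ with $\xi\ge W_{\lambda,\lambda'}/500$ at every point far from both scales.

Dropping subscripts, call $\xi$ a *centre* for the pair if $\xi\in4B$ and $\xi\ge W/81$ at every point far from both scales. A centre satisfies $\xi+B/100\subseteq Z$. Since $W$ is a centre, $Z$ has positive volume.

*Block $i$* consists of the pairs of scales $(1,\kappa)$, $(\kappa,\Lambda)$ and $(\kappa,\kappa')$, where $\tau_i/Q\le\kappa\le Q\tau_i$ and $\kappa\le\kappa'\le R\kappa$. Let $\nu_i$ be the average of the uniform laws on the sets $Z$ of block $i$. For $i'\ne i$, the point $\tau_{i'}$ is far from every scale occurring in block $i$. This proves (1).

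The number of pairs in a block is bounded in terms of $R$. Hence:

(∗) If $\xi$ is a centre for a pair in some block, and $\theta$ is uniform on that pair's $B/100$, then $\nu$ dominates the law of $\xi+\theta$ times a positive constant depending only on $R$.

*Roots.* It suffices to prove (2) for $S=q\,\mathbb R_2[t]$. Let $\sigma,\sigma'\in\mathbb C\cup\{\infty\}$ be the roots of $q$, with $|\sigma|\le|\sigma'|$, where a drop in degree counts as a root at infinity. Let $\lambda$ be the least scale that is at least $\min(|\sigma|,\Lambda)$, and define $\lambda'$ likewise. If $\lambda>1$, then $|\sigma|>\lambda/2$.

*Case 1: $(\lambda,\lambda')$ belongs to a block.* Put $g_\sigma(t)=t-\sigma$ if $|\sigma|\le\Lambda$, and $g_\sigma(t)=\Lambda(1-t/\sigma)$ otherwise. Its coefficients are bounded in modulus by those of $t+\lambda$. For $t\in[1,\Lambda]$ we have $|g_\sigma(t)|\ge t-\lambda$ if $t\ge8\lambda$, and $|g_\sigma(t)|\ge\lambda/2-t$ if $t\le\lambda/8$. In both cases $|g_\sigma(t)|\ge(t+\lambda)/3$.

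Rescale $q$ to be the real polynomial $g_\sigma g_{\sigma'}/\lambda'$. Then $q^2$ is a centre. Since $q^2\in S$, the image of $q^2+\theta$ modulo $S$ has a symmetric law. So (∗) gives (2).

*Case 2: otherwise.* Now $1<\lambda$ and $R\lambda<\lambda'<\Lambda$. The roots have different moduli, so they are real. They satisfy $\lambda/2<|\sigma|\le\lambda$ and $\lambda'/2<|\sigma'|\le\lambda'$. Their ratio $\epsilon=\sigma/\sigma'$ has $|\epsilon|<2/R$.

Put $\psi_\sigma(t)=t^2-3\sigma t+\sigma^2$. It is at least $5t^2/8$ for $t\ge8\lambda$, and at least $\sigma^2/4$ for $0\le t\le\lambda/8$. So $\psi_\sigma(t)\ge\frac4{81}(t+\lambda)^2$ far from $\lambda$, and similarly for $\sigma'$. On $[1,\Lambda]$ we also have
$$W_{\lambda,\Lambda}\le4(t+\lambda)^2,\qquad W_{1,\lambda'}\le4t^2(1+t/\lambda')^2.$$
These bounds and a comparison of coefficients show that $\xi_1=\psi_\sigma$ is a centre for $(\lambda,\Lambda)$, and that $\xi_2=t^2\psi_{\sigma'}/\sigma'^2$ is a centre for $(1,\lambda')$. Both pairs belong to blocks.

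The map $\Pi\xi=(\xi(\sigma)/\sigma^2,\ \xi(\sigma')/\sigma'^2)$ has kernel $S$, and
$$\Pi\xi_1=(-1,\ 1-3\epsilon+\epsilon^2),\qquad\Pi\xi_2=(1-3\epsilon+\epsilon^2,\ -1).$$
Thus $|\Pi\xi_1+\Pi\xi_2|\le10/R$.

The symmetric convex sets $\Pi B_{\lambda,\Lambda}$ and $\Pi B_{1,\lambda'}$ lie in $[-36,36]^2$. Both contain $\Pi(t^2)=(1,1)$. The first contains $\Pi(\sigma^2)=(1,\epsilon^2)$, and the second contains $\Pi(t^4/(4\sigma'^2))=(\epsilon^2,1)/4$. So both contain a disc of absolute radius about $0$.

For either box, the density of $\Pi\theta$ is even. By Brunn's theorem on sections of convex bodies [10], its cube root is concave on its support. It is therefore largest at $0$, and at least one eighth of its maximum on the support scaled by $1/2$. Its maximum is at least the reciprocal of the area of the support. Hence it is at least $c_1$ on the disc of radius $c_1$ about $0$, for some absolute $c_1>0$ independent of $R$.

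Choose $R\ge10/c_1$. The laws of $\Pi(\xi_1+\theta)$ and $-\Pi(\xi_2+\theta)$, each with its own $\theta$, then have densities at least $c_1$ on a common disc of radius $c_1/2$. Again (∗) gives (2). ∎

We now hide these quartics. A *mask* is a polynomial $\Gamma(\zeta,t)$ of degree less than $m$ in $\zeta$ and at most $2$ in $t$. Masks form a Euclidean space $\mathcal G$ of dimension $3m$. Put
$$E_{z,w}\Gamma=\sum_{l=1}^5w_l(t)\,\Gamma(z_l,t)\in\mathbb R_4[t].$$

Fix $N$ and a region $n$. Independently draw $z$ uniformly from $(n-1,n)^5$, the coefficients of $w$ uniformly from $[0,1]$, a uniform sign $y$, and $\xi\sim\nu_i$. Let $\mu_i^\Gamma$ be the law of the labelled example
$$\big((z,\ w,\ E_{z,w}\Gamma+y\xi),\ y\big).$$
For a classifier $g$, put $\mathrm{Err}_n(g,\Gamma)=\sum_{i=1}^N\mu_i^\Gamma(g(x)\ne y)$.

**Lemma 3.** Let $T\subseteq\mathcal G$ be a subspace of dimension at least $13$. There are $b,\delta>0$ with the following property. For every measurable classifier $g$ and every $\Gamma_0\in\mathcal G$, some $\Delta\in T$ with $|\Delta|\le b$ satisfies
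$$\mathrm{Err}_n(g,\Gamma)\ge c_0/4\quad\text{whenever }|\Gamma-\Gamma_0-\Delta|\le\delta.$$

**Proof.** We first show that, for almost all $(z,w)$, the space $S=E_{z,w}T$ satisfies the hypothesis of Lemma 2(2).

Fix $l$. Requiring $\Gamma(z_{l'},\cdot)=0$ for the four indices $l'\ne l$ imposes twelve linear conditions. They have a nonzero solution $\Gamma_l\in T$ that does not depend on $z_l$. Almost surely $q_l=\Gamma_l(z_l,\cdot)$ is nonzero, and $S$ contains $w_lq_l$.

Given $z$, reveal $w_1,\dots,w_5$ in turn. At step $l$, either the span of the earlier products contains $q_l\mathbb R_2[t]$, or $w_lq_l$ almost surely enlarges that span. Five enlargements give all of $\mathbb R_4[t]$. This proves the claim.

Now draw $\Delta$ uniformly from the ball of radius $b$ in $T$. Given $(z,w)$, the vector $E_{z,w}\Delta$ has a density $\chi_b$ on $S$, which is a fixed density dilated by $b$. Let $\varphi,\check\varphi$ be the densities of $\nu,\check\nu$. Conditionally on $(z,w)$, the summed error of any classifier at the mask $\Gamma_0+\Delta$, averaged over $\Delta$, is at least
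$$\frac12\int\min(\varphi*\chi_b,\ \check\varphi*\chi_b)=\frac N2-\frac14\|(\varphi-\check\varphi)*\chi_b\|_1.\tag{1}$$

For each $e\in S$, we have $\|\chi_b(\cdot-e)-\chi_b\|_1\to0$ as $b\to\infty$. Thus $\|H*\chi_b-(\int H)\chi_b\|_1\to0$ for every $H\in L^1(S)$. Apply this on each coset of $S$. By dominated convergence, (1) tends to $\frac12\mathrm{ov}_S(\nu,\check\nu)\ge c_0/2$.

By Fatou's lemma, there is a $b$ for which the average of (1) over $(z,w)$ is at least $c_0/3$. This $b$ does not depend on $g$ or $\Gamma_0$. So some $\Delta$ in the ball has $\mathrm{Err}_n(g,\Gamma_0+\Delta)\ge c_0/3$.

Finally, the maps $E_{z,w}$ are uniformly bounded, and translation of $\varphi$ is continuous in $L^1$. For small enough $\delta$, moving the mask by at most $\delta$ therefore changes the summed error by at most $c_0/12$, uniformly in $g$ and the mask. ∎

**Lemma 4.** Let $\Omega$ be finite, let $e<D$, and let $\Psi:\mathbb R^D\to\mathbb R^e\times\Omega$ be definable. There is a subspace $T$ of dimension $D-e$ with the following property. For all $b,\delta>0$, there is a point $\gamma_0$ such that every $\gamma_0+\Delta$ with $\Delta\in T$ and $|\Delta|\le b$ lies within $\delta$ of a point of the fibre $\Psi^{-1}(\Psi(\gamma_0))$.

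**Proof.** Take a cell decomposition on whose open cells the real part of $\Psi$ is $C^1$ and the finite part is constant. On these cells, choose definably a $D\times(D-e)$ matrix $O(\gamma)$ with orthonormal columns in the kernel of the derivative of $\Psi$.

Fix an integer $j\ge1$. Partition the compact set of such orthonormal matrices into finitely many semialgebraic pieces of diameter at most $j^{-2}$. Refine the decomposition so that, on each open cell, $O$ is continuous and stays in one piece.

The decomposition has a top cell
$$\{\gamma_1>\phi_1,\ \gamma_2>\phi_2(\gamma_1),\ \dots,\ \gamma_D>\phi_D(\gamma_1,\dots,\gamma_{D-1})\},$$
where each $\phi_i$ is continuous or equal to $-\infty$. This cell contains arbitrarily large closed cubes, by induction on $D$, because a continuous function is bounded on a cube. Take in it a closed ball of radius $j$, with centre $\gamma^{(j)}$.

For $|\omega|\le j$, Peano's theorem gives a solution of $\dot\gamma=O(\gamma)\omega$ on $[0,1]$ that starts at $\gamma^{(j)}$ and stays in the ball. The map $\Psi$ is constant along it. Its endpoint lies within $1/j$ of $\gamma^{(j)}+O(\gamma^{(j)})\omega$.

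So the column space $T_j$ of $O(\gamma^{(j)})$ has the required property for $b=j$ and $\delta=1/j$. Any limit point $T$ of the $T_j$ has it for all $b$ and $\delta$. ∎

From now on, $v$ and $p$ are integers with
$$1\le v\le r,\qquad0\le p\le3m(r-v+1)-12r-2.\tag{2}$$

**Proposition 5.** Let $N\ge2$ and $\ell\ge1$, and let $U_1,\dots,U_r\subseteq\mathcal A$ be nonempty open sets. For $n\le r$ and $i\le N$, there are points $a_{n,i}\in U_n$ and laws $\mu_{n,i}$ of labelled examples in region $n$, whose inputs have densities, such that:

1. for every $a$ in some neighbourhood of $a_{n,i}$ and every $i'\ne i$, we have $yh_a(x)>0$ almost surely under $\mu_{n,i'}$;
2. every $P\in F_\ell$ with at most $p$ constants satisfies $\sum_i\mu_{n,i}(P(x)\ne y)\ge c_0/16$ for at least $v$ regions $n$.

**Proof.** Fix $a_n^0=(\tau_n^0,K_n^0)\in U_n$. For $\rho>0$, let $\Phi_{n,\rho}(z,w,u)=(z,\tilde w,\tilde u)$, where
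$$\tilde w_l(t)=w_l\Big(\frac{t-\tau_n^0}\rho\Big),\qquad\tilde u(t)=\rho\,u\Big(\frac{t-\tau_n^0}\rho\Big)+\sum_l\tilde w_l(t)K_n^0(z_l).$$
This is a diffeomorphism, and substitution gives $h_{a_n^0+\rho a}\circ\Phi_{n,\rho}=\rho h_a$.

For $\gamma=(\Gamma_1,\dots,\Gamma_r)\in\mathcal G^r$, put
$$\rho=\frac{\epsilon}{1+|\gamma|},\qquad a_{n,i}=a_n^0+\rho\,\big(\tau_i,\ \Gamma_n(\cdot,\tau_i)\big).$$
Here $\epsilon>0$ is small enough that $a_{n,i}\in U_n$ for every $\gamma$. Let $\mu_{n,i}$ be the image of $\mu_i^{\Gamma_n}$ when $\Phi_{n,\rho}$ is applied to the input. Under $\mu_{n,i'}$ we have $yh_{a_{n,i}}(x)=\rho\,\xi(\tau_i)$. Lemma 2(1) and compactness of the supports give property 1, for every $\gamma$.

It remains to find a $\gamma$ with property 2. The sum in that property is
$$e_n(P,\gamma)=\mathrm{Err}_n(P\circ\Phi_{n,\rho},\Gamma_n).$$
As $(P,\gamma)$ varies, the sets of tuples $(z,w,y,\xi)$ on which $P$ errs form a definable family. This family has finite VC-dimension. By Theorem A, we can replace each law of $(z,w,y,\xi)$ by one fixed finite sample, so that the resulting functions $\hat e_n$ satisfy $|\hat e_n-e_n|\le c_0/16$ everywhere. The $\hat e_n$ are definable.

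Suppose that property 2 fails for every $\gamma$. We can then choose, definably in $\gamma$, a program $P$ and a set $G$ of $r-v+1$ regions such that $\hat e_n(P,\gamma)<c_0/8$ for all $n\in G$. In particular,
$$e_n(P,\gamma)<3c_0/16\qquad(n\in G).\tag{3}$$

Let $\Psi(\gamma)$ record the constants of $P$ (padded to length $p$), the number $\rho$, the skeleton of $P$, and $G$. Its real part has dimension $p+1$. Lemma 4 gives a subspace $T\subseteq\mathcal G^r$ with
$$\dim T=3mr-p-1>3m(v-1)+12r.$$
So at least $v$ of the projections $T_n\subseteq\mathcal G$ of $T$ have dimension at least $13$.

For these $n$, let $b_n,\delta_n$ be given by Lemma 3. Let $\delta=\min_n\delta_n$. Choose $b$ so that the projection of the ball of radius $b$ in $T$ covers the ball of radius $b_n$ in each such $T_n$. Take the fibre that Lemma 4 provides for $b$ and $\delta$.

On this fibre, $P$, $\rho$ and $G$ are constant. The set $G$ contains some $n$ with $\dim T_n\ge13$. Applying Lemma 3 to the single classifier $P\circ\Phi_{n,\rho}$ gives a point of the fibre with $e_n\ge c_0/4$. This contradicts (3). ∎

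**Theorem 6 (lower bound on the number of constants).** There is an absolute constant $c>0$ with the following property. Let $d=25$, assume (2), and let $\ell(s)$ be any function with positive integer values. There are sample sizes $s_1<s_2<\cdots$ such that, for every algorithm, some distribution satisfies the following.

- The input $X$ has a density, and $Y=f_{\mathbf a}(X)$ almost surely for some $\mathbf a\in\mathcal A^r$.
- Almost surely, for all large $j$, if $\hat P_{s_j}$ has size at most $\ell(s_j)$ and at most $p$ constants, then
$$L(\hat P_{s_j})\ge c\,v\,\frac{\ln s_j}{s_j}.$$

**Proof.** *Parameters.* Put $s_1=1$ and $N_1=16$. For $j\ge2$, define in turn
$$\pi_j=\frac{2^{-j}}{s_{j-1}},\quad N_j=\max(16^j,\lceil r/\pi_j\rceil),\quad\alpha_j=\frac{\pi_j}{r(N_j-1)},\quad s_j=\Big\lfloor\frac{\ln N_j}{2\alpha_j}\Big\rfloor.$$
Put $\pi_1=1-\sum_{j\ge2}\pi_j$, and define $\alpha_1$ by the same formula. For $j\ge2$ we have $s_{j-1}<s_j\le N_j^3$, and hence
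$$\alpha_j\ge\frac{\ln s_j}{12s_j},\qquad s_j\sum_{j'>j}\pi_{j'}\le2^{-j}.\tag{4}$$

*A random distribution.* Draw independent indices $i_{j,n}$, uniform in $\{1,\dots,N_j\}$. Start with open unit balls $U_1,\dots,U_r$.

At stage $j$, apply Proposition 5 with $N_j$, $\ell(s_j)$ and the current balls. The resulting points $a^j_{n,i}$ and laws $\mu^j_{n,i}$ depend only on the indices of earlier stages. Replace $U_n$ by an open ball about $a^j_{n,i_{j,n}}$ whose closure lies both in the old ball and in the neighbourhood of property 1. Define
$$\mathcal D=\sum_j\alpha_j\sum_{n=1}^r\ \sum_{i\ne i_{j,n}}\mu^j_{n,i}.$$
For each $n$, the nested balls have a common point $a_n$. By property 1, the corresponding $f_{\mathbf a}$ has error zero under $\mathcal D$.

*One stage.* Fix $j\ge2$. Tag each of the first $s_j$ examples with the stage, region and block that produced it. By (4), a tag from a later stage occurs with probability at most $2^{-j}$.

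Let $J_n$ be the set of $i\le N_j$ for which the tag $(j,n,i)$ is absent. Given $\mathcal D$, each $i\ne i_{j,n}$ belongs to $J_n$ with probability $(1-\alpha_j)^{s_j}\ge N_j^{-3/4}$. These events are pairwise negatively correlated. By Chebyshev's inequality,
$$\Pr\big(|J_n|<N_j^{1/4}/4\big)\le8N_j^{-1/4}.$$

Condition on the indices of earlier stages, on the algorithm's randomness, and on a tagged sample for which none of these exceptional events occurs. This fixes $\hat P_{s_j}$ and all the laws $\mu^j_{n,i}$. As a function of $(i_{j,1},\dots,i_{j,r})$, the likelihood of the sample is constant on $\prod_nJ_n$ and zero elsewhere. So each $i_{j,n}$ is uniform on $J_n$.

Suppose that $\hat P_{s_j}$ obeys the two limits in the statement. By property 2, there are $v$ regions in each of which its block errors sum to at least $c_0/16$. In such a region, at most one block contributes more than half the sum. That block is the omitted one with probability at most $4N_j^{-1/4}$. If this happens in none of the $v$ regions, then (4) gives
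$$L(\hat P_{s_j})\ge v\alpha_j\frac{c_0}{32}\ge\frac{c_0}{384}\,v\,\frac{\ln s_j}{s_j}.$$

*Conclusion.* The implication claimed at stage $j$ fails with probability at most $(1+12r)2^{-j}$. By the Borel–Cantelli lemma, it almost surely fails only finitely often, jointly over $\mathcal D$ and the sample. Fubini's theorem gives a fixed $\mathcal D$ with the same property. ∎

**Theorem 7 (less than threefold bloat leaves a logarithm).** Let $d=25$. There are absolute constants $c,C>0$ such that the following holds for each of these two choices of $k'$ and $A$:

1. $k\ge C$, with $k'=3k-C$ and $A=c$;
2. $0<\eta\le2$ and $k\ge C/\eta$, with $k'=(3-\eta)k$ and $A=c\eta^2k$.

For every algorithm, there is a distribution with an input density and a zero-error program in $F_k$ such that, almost surely,
$$|\hat P_s|\le k'\text{ for all large }s\quad\Longrightarrow\quad\limsup_{s\to\infty}\frac{s}{\ln s}L(\hat P_s)\ge A.$$

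**Proof.** A program of size at most $k'$ has at most $k'$ constants. We use Lemma 1 and Theorem 6 with $\ell(s)=3k$.

In case 1, take $r=v=1$ and $m=k-C_0-1$. Then (2) allows $p=3m-14=3k-3C_0-17$.

In case 2, take $m=\lceil120/\eta\rceil$, $r=\lfloor(k-C_0)/(m+1)\rfloor$ and $v=\lceil\eta r/12\rceil$. The upper bound on $p$ in (2) is at least
$$3(m+1)r-15r-\frac{\eta mr}4-2\ \ge\ 3k-\frac{3\eta k}8-3(C_0+m+1)-2.$$
For $C$ large enough, this is at least $(3-\eta)k$, and $v=\Omega(\eta^2k)$. ∎

**Remarks.**

- Without computed jumps, take $r=1$ and write Horner's rule for $K$ as one subroutine with two lines per coefficient. The target then has size $2m+O(1)$, so case 1 holds with $k'=3k/2-C$.
- The proofs use the learner's instructions only through definability. They remain valid if the learner also has logarithms, roots, sigmoids, or any other finite set of definable primitives.

**Theorem 8 (upper bounds).** In every dimension, with or without computed jumps, there are two universally consistent algorithms with the following properties whenever $F_k$ contains an optimal program. Here $C$ is an absolute constant.

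1. The first almost surely has $|\hat P_s|\le k$ for all large $s$. If $L^*=0$, then almost surely $L(\hat P_s)\le3(k+2)\ln s/s$ for all large $s$.
2. The second almost surely has $|\hat P_s|\le3k+C$ for all large $s$. If $L^*=0$, then $\mathbb EL(\hat P_s)\le CV_k/s$ for all $s\ge s_0(k,d)$, and almost surely $L(\hat P_s)=O(V_k\ln\ln s/s)$.

**Proof.** Choose $k_s\to\infty$ with $V_{k_s}\le s^{1/4}$ for large $s$. Let $s'$ be the largest power of two with $3s'\le s$. Break all ties by fixed definable choices.

If no program in $F_{k_s}$ fits the sample exactly, both algorithms minimize $\hat L(P)+s^{-1/4}|P|$ over $F_{k_s}$, in the manner of [9]. Otherwise:

- the first returns a smallest program that fits the sample;
- the second splits the first $3s'$ examples into three equal parts, finds a smallest program fitting each, and returns their majority vote.

To write the vote of three programs of $F_k$, concatenate them on disjoint variables and replace their outputs by jumps to counting code. This takes $3k+O(1)$ lines and $15k^2+O(1)$ steps, so the size is $3k+O(1)$.

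By Theorem A and the Borel–Cantelli lemma, almost surely for all large $s$, empirical and true errors differ by at most $s^{-1/3}$ throughout $F_{k_s}$. This holds on the whole sample and on each of the three parts. In the exact-fit branch it gives $L(\hat P_s)\le3s^{-1/3}$. In the other branch it gives, for every $P\in F_{k_s}$,
$$L(\hat P_s)+s^{-1/4}|\hat P_s|\le L(P)+s^{-1/4}|P|+2s^{-1/3}.\tag{5}$$
Finite unions of boxes are computed by programs, so $\inf_PL(P)=L^*$. Universal Consistency follows.

Now let $P\in F_k$ be optimal. If $L^*>0$, the exact-fit branch occurs only finitely often. Then (5) gives $|\hat P_s|\le k+2s^{-1/12}$, so eventually $|\hat P_s|\le k$.

If $L^*=0$, then $P$ fits every example. Once $k_s\ge k$, the exact-fit branch is always used, and every smallest fitting program lies in $F_k$. This proves the size bounds. The first rate follows from Theorems A and B and the Borel–Cantelli lemma. The second algorithm's expected error is given by Theorem C. Its almost-sure rate follows by taking $\delta=j^{-2}$ when $s'=2^j$. ∎

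## 6. CONCLUSION

For the programs studied here, the no-bloat theorem of [9] can be improved to the noise-free rate $k\ln s/s$. In dimension 25 it can be improved no further in the worst case. Allowing any fixed bloat factor below three changes only the constant. Allowing the factor three, plus a fixed number of lines, removes the logarithm from the expected error. Code beyond the size of an exact solution can therefore be necessary for generalization.

The hard distributions are adversarial, and the results say nothing about the dynamics of an actual GP run. We have not determined the critical factor for programs without computed jumps, for expression trees, or in lower dimensions.
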